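# INFINITELY DIVISIBLE PERPETUITIES WITH DISCOUNT FACTORS IN [0,1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=1+W_1+W_1W_2+\cdots$, where the $W_i$'s are i.i.d. copies of a nonconstant random variable $W$ with $0\le W<1$. We show that $Y$ is infinitely divisible only in the Vervaat case $W\stackrel{\mathcal L}{=}U^{1/\beta}$, $U$ uniform on $[0,1]$. For every other such $W$, the moment generating function of $Y$ has infinitely many complex zeros. We also treat $\sum_{n\ge1}A_nW_1\cdots W_n$ with bounded nonnegative i.i.d. payments $A_n$ that are independent of the $W_i$'s. If this sum is nonconstant and infinitely divisible, then $\mathbb P\{W>1-\delta\}\sim C\delta^k$ as $\delta\downarrow0$ for a positive *integer* $k$. Every $k$ occurs, and $k=1$ occurs only in the Vervaat case. The condition $W<1$ cannot be weakened to $W\le1$.

**Keywords and phrases.** Perpetuities. Infinite divisibility. Vervaat family. Dickman distribution. Shot noise. Wiman–Valiron method.

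**Mathematics Subject Classifications:** Primary 60E07. Secondary 60E10, 60H25, 30D20.

## Introduction

The perpetuity with discount factor $W$ is the random variable
$$Y=1+W_1+W_1W_2+W_1W_2W_3+\cdots,$$
where $W_1,W_2,\ldots$ are i.i.d. copies of $W$. When $W=U^{1/\beta}$, its law is infinitely divisible with an explicit Lévy measure (Takács, 1954; Vervaat, 1979). Devroye (2001) built an exact generator on this Lévy form, and Dassios, Qu and Lim (2019) exploited it in a different way. At the end of his paper, Devroye credits the Lévy form to luck and notes that other perpetuities are much harder. We ask whether the luck can be repeated: which other $W$ give an infinitely divisible $Y$? Among nonconstant $W$ with $0\le W<1$, the answer is none.

The earlier work that we know of gives sufficient conditions or treats special families. Jurek (1999), Kondo, Maejima and Sato (2006), Bertoin, Lindner and Maller (2008) and Behme, Maejima, Matsui and Sakuma (2012) give conditions for selfdecomposability and related properties of perpetuities and exponential integrals. Lindner and Sato (2009) decide infinite divisibility within a family driven by a bivariate Poisson process.

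The usual way to rule out infinite divisibility is through the tail, since a nonconstant nonnegative infinitely divisible variable has a tail no lighter than $e^{-O(t\log t)}$ (Sato, 1999, section 26). Combined with the estimates of Goldie and Grübel (1996) and Hitczenko and Wesołowski (2009), this excludes factors $W$ with very little mass near one. But if $W\in[0,1]$ has a density bounded away from $0$ and $\infty$ near one, then $-\log\mathbb P\{Y>t\}\sim t\log t$, just as for the Vervaat family, and the test says nothing. Sharper tail asymptotics, such as those of Iksanov and Iksanov (2026), start from the assumption $W=U^{1/\beta}$. Our proof uses the complex zeros of the moment generating function, and it requires no density or regularity of $W$.

Throughout, $U,U_1,U_2,\ldots$ are independent and uniform on $[0,1]$. The payments $A,A_1,A_2,\ldots$ are i.i.d., nonnegative, bounded, not identically zero, and independent of the $W_i$'s. We put
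$$Z=A_1W_1+A_2W_1W_2+A_3W_1W_2W_3+\cdots,$$
so that $Z=Y-1$ when $A\equiv1$. For complex $s$ and real $t>0$,
$$\alpha(s)=\mathbb E e^{sA},\qquad L(s)=\mathbb Ee^{sZ},\qquad K(s)=\alpha(s)L(s),\qquad M(t)=\mathbb EW^t .$$
Unless stated otherwise, $0\le W<1$ almost surely.

## Basic properties

We first recall some known facts.

**Lemma M1.** *The function $L$ is entire, and*
$$L(s)=\mathbb E\{K(sW)\}. \tag{1}$$
*If $Z$ is infinitely divisible, then $L$ has no zeros. Furthermore, $W\stackrel{\mathcal L}{=}U^{1/\beta}$ if and only if*
$$L(s)=\exp\left(\beta\int_0^s\frac{\alpha(x)-1}{x}\,dx\right). \tag{2}$$

**Proof.** We follow Goldie and Grübel (1996) for the first claim. Given $\sigma>0$, pick $q\in(0,1)$ with $\mathbb P\{W>q\}<e^{-\sigma}$. Let $G_0,G_1,\ldots$ be the gaps between successive indices $n$ with $W_n\le q$. They are i.i.d. geometric, $\mathbb Ee^{\sigma G_0}<\infty$, and $Y\le\sum_{i\ge0} q^iG_i$. By Jensen's inequality, $\mathbb Ee^{\sigma Y}\le(\mathbb Ee^{\sigma G_0})^{1/(1-q)}<\infty$. As $Z$ is at most a constant times $Y$, $L$ is entire.

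Equation (1) restates $Z\stackrel{\mathcal L}{=}W(A+Z)$. If $Z$ is infinitely divisible, the Lévy–Khintchine formula holds for all complex $s$ (Sato, 1999, Theorem 25.17), so $L\neq0$.

Finally, (2) is equivalent to $sL'+\beta L=\beta K$, that is, to $(\beta+n)\mathbb EZ^n=\beta\,\mathbb E(A+Z)^n$ for all $n$. Since $\mathbb EZ^n=\mathbb EW^n\,\mathbb E(A+Z)^n$, this holds if and only if $\mathbb EW^n=\beta/(\beta+n)$ for all $n$. □

The laws (2) belong to the Takács family. They have Lévy density $\beta\,\mathbb P\{A>x\}/x$ and are therefore selfdecomposable.

## The main results

**Theorem R1.** *Let $W$ be nonconstant, with $0\le W<1$. The following are equivalent.*

A. *$Y$ is infinitely divisible.*

B. *$Y$ is selfdecomposable.*

C. *$\mathbb Ee^{sY}$ has only finitely many complex zeros.*

D. *$W\stackrel{\mathcal L}{=}U^{1/\beta}$ for some $\beta>0$.*

**Theorem R2.** *Let $0\le W<1$, and let $A\ge0$ be bounded and independent of $W$. Assume that $Z$ is nonconstant and infinitely divisible, or merely that $Z$ is nonconstant and $L$ has finitely many zeros. Then there are $c>0$ and an integer $k\ge1$ such that*
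$$\mathbb P\{W>1-\delta\}\sim\frac{(c\delta)^k}{k!},\qquad\delta\downarrow0 .$$
*If $k=1$, then $W\stackrel{\mathcal L}{=}U^{1/c}$. Every integer $k\ge1$ occurs for some pair $(A,W)$ with $Z$ infinitely divisible.*

For example, if $W$ is uniform on $[1/2,1]$, or beta $(a,b)$ with $b$ not an integer, then no choice of bounded payments makes $Z$ infinitely divisible.

**Remark: renewal processes.** Take $W=e^{-\xi}$. Theorem R1 says that a renewal process $S_1<S_2<\cdots$ with positive nonconstant gaps is a Poisson process if and only if the single random variable $\sum_n e^{-S_n}$ is infinitely divisible.

Here is the plan of the proof. If $L$ has finitely many zeros, then $\log K$ resembles an exponential function near large real points $r$. Hence $\lambda(s)=sK'(s)/K(s)$ takes the value $\lambda(r)$ again at a nearby complex point $r^*$. At both points, (1) reduces to $1/\alpha(s)\approx M(\lambda(s))$, so that $\alpha(r^*)\approx\alpha(r)$. This forces $r^*-r$ to be close to a multiple $2\pi ik$ of the period of $e^s$. The next term of the expansion then singles out the Vervaat family.

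## Growth bounds

In this section and the next three, $Z$ is nonconstant and $L$ has finitely many zeros. We write
$$L=Pe^{\psi},$$
where $P$ is a real polynomial with $P(0)=1$, and $\psi$ is entire, real on the real line, with $\psi(0)=0$. We scale $A$ to have essential supremum $1$. Then $\alpha(r)\le e^r$ for $r\ge0$. The law of $A$ tilted by $e^{rA}$ converges to the point mass at $1$, so
$$\frac{\alpha(r+z)}{\alpha(r)}\to e^z\qquad(r\to\infty), \tag{3}$$
locally uniformly in $z\in\mathbb C$.

Let $m(r)=\max_{|s|=r}|\psi(s)|$. The function $x\mapsto\log m(e^x)$ is convex, and $N=N(r)$ denotes its right derivative at $x=\log r$.

The next three lemmas are a form of the Wiman–Valiron method (Macintyre, 1938; Hayman, 1974), which has long been used in the study of entire characteristic functions (Linnik and Ostrovskii, 1977). The first two are proved in the appendix.

**Lemma G1.**

A. *In every half-plane $\Re s\le u$, $\psi(s)=O(1+|s|^2)$.*

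B. *The limit $b=\lim_{r\to\infty}r^{-1}\log m(r)$ exists in $(0,\infty]$.*

C. *$\max_{|s|=r}\Re\psi(s)\le\psi(r)+o(1)$ as $r\to\infty$.*

Call a sequence of radii $r\to\infty$ *regular* if, along it, $N/r\to b$, $N\le(\log m(r))^2$ eventually, and $m(re^{x/N})/m(r)\to e^x$ for every real $x$.

**Lemma G2.** *A regular sequence exists. If $b<\infty$, every sequence $r\to\infty$ is regular.*

**Lemma G3.** *Put $H=\log K(r)$. Along a regular sequence, $H\sim m(r)$ and*
$$\Phi(z)\stackrel{\rm def}{=}\frac{\log K(re^{z/N})}{H}\to e^z$$
*locally uniformly, where the logarithm is real at $z=0$.*

**Proof.** Choose any points $\zeta_r$ with $|\zeta_r|=r$. The functions $z\mapsto\psi(\zeta_re^{z/N})/m(r)$ are bounded in modulus by $m(re^{\Re z/N})/m(r)$, so they form a normal family. Each limit $F$ satisfies $|F(z)e^{-z}|\le1$, and is thus a constant multiple of $e^z$.

If $|\psi(\zeta_r)|=m(r)$, the constant has modulus one. Letting $z$ run over $[0,2\pi i]$ shows that $\max_{|s|=r}\Re\psi(s)\sim m(r)$. By Lemma G1C, $\psi(r)\sim m(r)$. So for $\zeta_r=r$ the constant is $1$.

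Since $b>0$, $re^{z/N}-r$ is bounded for bounded $z$. By (3), $\alpha P$ does not vanish at these points for large $r$, and its logarithm there is $O(r)=o(m(r))$. □

## Twin points

Define
$$\lambda(s)=\frac{sK'(s)}{K(s)},\qquad \kappa(s)=s\lambda'(s).$$
At $s=re^{z/N}$ these equal $NH\Phi'(z)$ and $N^2H\Phi''(z)$. By Lemma G3 and Hurwitz's theorem, for large $r$ in a regular sequence, the equation $\Phi'(z)=\Phi'(0)$ has exactly one root $z^*$ with $|z^*-2\pi i|<1$, and $z^*\to2\pi i$.

We call $r^*=re^{z^*/N}$ the *twin* of $r$, and we abbreviate $\lambda(r)$ to $\lambda$. Thus
$$\lambda(r^*)=\lambda\sim NH,\qquad r^*-r\sim\frac{2\pi i\,r}{N}. \tag{4}$$

**Lemma T1.** *Put $\ell=\log H$. Along a regular sequence,*
$$\alpha(r)M(\lambda)=1+O(\ell^2/H), \tag{5}$$
*and*
$$\frac{\alpha(r)}{\alpha(r^*)}-1=\frac{\kappa(r^*)-\kappa(r)}{2}\,\alpha(r)M''(\lambda)+O(\ell^4/H^2)=O(\ell^2/H). \tag{6}$$

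**Proof.** Let $s=re^{z/N}$ with $z\in\{0,z^*\}$. By (1),
$$\frac1{\alpha(s)}=\mathbb E\left\{\frac{K(sW)}{K(s)}\right\}.$$
Put $\xi=-\log W\in(0,\infty]$ and $T=4r+8\ell$. By Lemma G1B, $T=O(\ell)$.

If $N\xi>1$, then
$$|K(sW)|\le K(|s|e^{-1/N})=e^{H(1/e+o(1))},\qquad |K(s)|=e^{H(1+o(1))},$$
so the ratio has modulus at most $e^{-H/2}$. If $N\xi\le1$, the ratio equals
$$\exp\big(H\Phi(z-N\xi)-H\Phi(z)\big).$$
For large $r$ we have $\Re\Phi'(z-y)\ge1/3$ for $0\le y\le1$, so its modulus is at most $e^{-\lambda\xi/4}$. Hence the event $\lambda\xi>T$ contributes at most
$$e^{-H/2}+e^{-T/4}\le 2e^{-r}H^{-2}\le\frac{2}{\alpha(r)H^2}.$$

On the event $\lambda\xi\le T$ we have $N\xi=O(\ell/H)$. By Taylor's formula and $\lambda(s)=\lambda$, the exponent above is
$$-\lambda\xi+\kappa(s)\xi^2/2+O(\ell^3/H^2).$$
Here $\kappa(s)=O(\lambda^2/H)$, so $\kappa(s)\xi^2=O(\ell^2/H)$. Therefore
$$\frac1{\alpha(s)}=\mathbb E\left\{W^\lambda\left(1+\frac{\kappa(s)\xi^2}{2}+O\!\left(\frac{\ell^4}{H^2}\right)\right);\ \lambda\xi\le T\right\}+O\!\left(\frac1{\alpha(r)H^2}\right).$$

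Taking $s=r$ gives $\alpha(r)\mathbb E\{W^\lambda;\lambda\xi\le T\}=1+O(\ell^2/H)$. Removing the restriction $\lambda\xi\le T$ changes $\mathbb EW^\lambda$ and $\mathbb E\{\lambda^2\xi^2W^\lambda\}=\lambda^2M''(\lambda)$ by at most $T^2e^{-T}=O(e^{-r}H^{-2})$. This proves (5), shows that $\alpha(r)\lambda^2M''(\lambda)=O(\ell^2)$, and gives
$$\frac{\alpha(r)}{\alpha(s)}=\alpha(r)M(\lambda)+\frac{\kappa(s)}2\,\alpha(r)M''(\lambda)+O(\ell^4/H^2).$$
Subtracting the case $s=r$ from the case $s=r^*$ yields (6). □

**Lemma T2.** *We have $b=1/k$ for a positive integer $k$.*

**Proof.** Take a regular sequence. If $b=\infty$, then $r^*-r\to0$ by (4). By (3),
$$\left|\frac{\alpha(r^*)}{\alpha(r)}-1\right|\sim|r^*-r|\sim\frac{2\pi r}{N}.$$
The last quantity eventually exceeds $1/\ell^2$, which contradicts (6). So $b<\infty$ and $r^*-r\to2\pi i/b$. Now (3) and (6) give $e^{2\pi i/b}=1$. □

By Lemma G2, all the estimates above now hold as $r\to\infty$ through the reals. We record that
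$$r^*-r\to2\pi ik,\qquad \lambda=e^{r/k+o(r)},\qquad \ell^2/H=O(r^3/\lambda).$$
Also, writing $r+z=re^{z'/N}$, we have $z'\to z/k$. Lemma G3 therefore gives, locally uniformly,
$$\frac{\lambda(r+z)}{\lambda(r)}\to e^{z/k}. \tag{7}$$

## The power law

**Lemma P1.** *There is a $c>0$ such that, for every $\eta\in(0,1)$, as $r,t\to\infty$,*
$$\alpha(r)=(\lambda/c)^k\big(1+O(\lambda^{-\eta})\big),\qquad M(t)=(c/t)^k\big(1+O(t^{-\eta})\big).$$
*Furthermore, $t^2M''(t)/M(t)=k(k+1)+O(t^{-1/4})$.*

**Proof.** By a half-strip we mean a set $\{|\Im s|\le B,\ \Re s\ge u\}$, with $B$ arbitrary and $u$ large enough, depending upon $B$. By (3) and (7), $\log\alpha$ and $\log\lambda$ have branches on each half-strip that are real on the real axis. Their derivatives tend uniformly to $1$ and $1/k$ as $\Re s\to\infty$.

A function whose derivative has positive real part on a convex set is univalent, so $\log\lambda$ is univalent there. By (7) and Rouché's theorem, its inverse $s(\zeta)$ is defined on half-strips of every width. Set
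$$f(\zeta)=\log\alpha(s(\zeta))-k\zeta,\qquad g(\zeta)=f(\zeta+2\pi i)-f(\zeta).$$
On each half-strip, $f'\to0$ uniformly, and so $g$ is bounded.

Let $x=\log\lambda(r)$. The difference $\log\lambda(r^*)-\log\lambda(r)$ lies in $2\pi i\mathbb Z$ and tends to $2\pi i$. Hence $s(x+2\pi i)=r^*$ for large $r$. Also, $\log\alpha(r^*)-\log\alpha(r)\to2\pi ik$. Thus (6) says that $g(x)=O(x^3e^{-x})$ on the real axis.

We extend this bound off the axis. For $\zeta=x+iy$ with $0\le\pm y\le B$, the function
$$g(\zeta)\exp\big(\eta\zeta\pm i\eta\zeta^2/(2B)\big)$$
has modulus $|g(\zeta)|e^{\eta x(1-|y|/B)}$. It is bounded on the boundary of this half of the half-strip and grows at most exponentially inside. By the Phragmén–Lindelöf principle, it is bounded. Since $B$ and $\eta<1$ are arbitrary, $g(\zeta)=O(e^{-\eta x})$ on $|y|\le2\pi$ for every $\eta<1$. Cauchy's estimate then gives $g'(x-\pi i)=O(e^{-\eta x})$.

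Fix a large $x_0$, let $x>x_0+1$, and integrate $f'(\zeta)e^\zeta/(e^\zeta-e^x)$ around the rectangle $[x_0,x_1]\times[-\pi,\pi]$. The only pole is at $\zeta=x$, with residue $f'(x)$. The right side of the rectangle contributes $o(1)$ as $x_1\to\infty$, and the left side contributes $O(e^{-x})$. Combining the two horizontal sides, we obtain
$$2\pi i f'(x)=O(e^{-x})-\int_{x_0}^\infty g'(v-\pi i)\frac{e^v}{e^v+e^x}\,dv=O(e^{-\eta x}).$$
So $f(x)=-k\log c+O(e^{-\eta x})$ for some $c>0$. This is the first claim. The second follows from (5), because $\lambda(r)$ takes all large values.

Finally, $M''$ is nonincreasing. So for $0<h<t/2$,
$$\frac{M(t+2h)-2M(t+h)+M(t)}{h^2}\le M''(t)\le\frac{M(t)-2M(t-h)+M(t-2h)}{h^2}.$$
With $h=t^{2/3}$ and $\eta=11/12$, both bounds are $k(k+1)c^kt^{-k-2}(1+O(t^{-1/4}))$. □

## The second-order term

**Lemma P2.** *Assume that $k=1$ or that $A\equiv1$. Then $k=1$ and $W\stackrel{\mathcal L}{=}U^{1/c}$.*

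**Proof.** Put $\gamma=\alpha$ if $k=1$, and $\gamma(s)=e^{s/k}$ if $A\equiv1$. In both cases $\gamma$ is entire, $\gamma^k=\alpha$, and $|\gamma|\le1$ on $\Re s\le0$. With $\omega=s\gamma'/\gamma$ and $R=sP'/P$, we have
$$\lambda(s)=s\psi'(s)+k\omega(s)+R(s).$$
By (3), $\omega$ and $\omega'$ are $O(r)$ at bounded distance from $r$.

*Step 1: an exact formula for $\lambda$.* The entire function $Q(s)=s\psi'(s)-c\gamma(s)$ is of exponential type. By Lemma G1A and Cauchy's estimate, it is $O(1+|s|^3)$ on $\Re s\le0$. By Lemma P1, it is $O(e^{\epsilon r})$ on the positive axis for every $\epsilon>0$.

Apply the Phragmén–Lindelöf principle to $Q(s)e^{-\epsilon s}(1+s)^{-3}$ in each of the two right quadrants. This function is bounded on $\Re s\ge0$. It is therefore bounded there by its supremum on the imaginary axis, which does not depend upon $\epsilon$. Letting $\epsilon\downarrow0$ shows that $Q$ is a polynomial.

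For $s<0$, the quantity $s\psi'(s)+R(s)=sL'(s)/L(s)$ lies between $s\,\mathbb EZ$ and $0$, while $R$ and $\gamma$ are bounded. Hence $Q(s)=as-c$ with $a\ge0$, and
$$\lambda(s)=c(\gamma(s)-1)+as+k\omega(s)+R(s). \tag{8}$$

*Step 2: comparison of the twins.* Define
$$\Lambda=c\gamma(r),\qquad \gamma(r^*)=(1+\tau)\gamma(r),\qquad\Delta=\omega(r^*)-\omega(r).$$
Then $\Lambda=\lambda+O(r)$ and $\Delta=O(r)$. Also $\tau\to0$, because $r^*-r\to2\pi ik$. The left side of (6) is $(1+\tau)^{-k}-1$. So $\tau=O(r^3/\lambda)$, and that left side equals $-k\tau+O(r^6/\lambda^2)$.

By (8), $\kappa(s)=c\gamma(s)\omega(s)+O(r^2)$ at $s=r$ and $s=r^*$. Therefore
$$\kappa(r^*)-\kappa(r)=\Lambda\Delta+O(r^4).$$
By (5) and Lemma P1, $\alpha(r)M''(\lambda)=k(k+1)\lambda^{-2}(1+O(\lambda^{-1/4}))$. Multiplying (6) by $\Lambda/k$, we obtain
$$-\Lambda\tau=\frac{k+1}{2}\,\Delta+O(\lambda^{-1/5}).$$
On the other hand, (8) and $\lambda(r^*)=\lambda(r)$ give the exact relation
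$$-\Lambda\tau=a(r^*-r)+k\Delta+R(r^*)-R(r).$$
In both of our cases, $(k-1)\Delta=(k-1)(r^*-r)/k$. Subtracting,
$$\left(a+\frac{k-1}{2k}\right)(r^*-r)+R(r^*)-R(r)=O(\lambda^{-1/5}). \tag{9}$$

*Step 3: conclusion.* We have $r^*-r\to2\pi ik$ and $R(r^*)-R(r)\to0$. As $a\ge0$, (9) forces $a=0$ and $k=1$.

If $P$ were nonconstant, then $R$ would be a nonconstant rational function, since $R(0)=0$ and $R(\infty)=\deg P$. Then $|R(r^*)-R(r)|\sim2\pi|R'(r)|$ would decay like a power of $r$, whereas (9) says that it decays exponentially. So $P\equiv1$ and $s\psi'=c(\alpha-1)$. This is (2) with $\beta=c$, and Lemma M1 applies. □

**Proof of Theorem R1.** By Lemma M1 and the comment following it, D implies B, B implies A, and A implies C. If $W$ is nonconstant, then so is $Y$, because $Y\stackrel{\mathcal L}{=}1+WY$. Hence C implies D by Lemma P2 with $A\equiv1$. □

**Proof of Theorem R2, except for the last sentence.** By Lemma P1, $\mathbb Ee^{-t\xi}\sim(c/t)^k$, where $\xi=-\log W$. Karamata's Tauberian theorem (Feller, 1971, section XIII.5) gives $\mathbb P\{\xi\le\delta\}\sim(c\delta)^k/k!$, which is the stated asymptotic. The case $k=1$ is covered by Lemma P2. □

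## Every exponent occurs

The following lemma completes the proof of Theorem R2.

**Lemma E1.** *Let $k\ge1$ and $W=(U_1\cdots U_k)^{1/k}$, so that $\mathbb P\{W>1-\delta\}\sim(k\delta)^k/k!$. There is a payment $A\in[0,k]$ for which $Z$ is nonconstant and infinitely divisible.*

**Proof.** Let $\gamma_0(s)=e^s$ and $\gamma_j(s)=\mathbb E\exp(sU_1\cdots U_j)$. Comparing Taylor coefficients gives $s\gamma_j'=\gamma_{j-1}-\gamma_j$. Let $X$ have the law (2) with $\beta=1$ and with $\gamma_{k-1}$ in place of $\alpha$. Its moment generating function $L_X$ satisfies $sL_X'=(\gamma_{k-1}-1)L_X$. Hence, for entire $F$,
$$\Big(k+s\frac d{ds}\Big)(FL_X)=(\mathcal TF)L_X,\qquad\text{where }\ \mathcal TF=(k-1+\gamma_{k-1})F+sF' .$$

Let $F$ be a monomial of degree $d\le k-1$ in $\gamma_1,\ldots,\gamma_{k-1}$. Then $sF'$ is $-dF$ plus $d$ monomials, each obtained from $F$ by lowering one index by one. So $\mathcal TF$ has nonnegative coefficients. By induction, for $j\le k$, $\mathcal T^j1$ is a polynomial of degree at most $j$ in $\gamma_{k-j},\ldots,\gamma_{k-1}$ with nonnegative coefficients. Its value at $s=0$ is $k^j$.

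Thus $\alpha=k^{-k}\mathcal T^k1$ is the moment generating function of a random variable $A\in[0,k]$. The identity $(k+s\,d/ds)^kL_X=k^k\alpha L_X$ says that
$$\mathbb EX^n=\Big(\frac k{k+n}\Big)^k\,\mathbb E(A+X)^n=\mathbb EW^n\,\mathbb E(A+X)^n .$$
All the moment generating functions involved are entire, so $X\stackrel{\mathcal L}{=}W(A+X)$. Iterating gives $X\stackrel{\mathcal L}{=}Z$. □

For $k=2$ we find $4\alpha=1+\gamma_0+\gamma_1+\gamma_1^2$. The payment is then $0$, $1$, $U$ or $U+U'$, each with probability $1/4$, where $U'$ is an independent copy of $U$.

## An atom at one

Theorem R1 fails as soon as $W$ may equal one, however rarely. The new examples form an infinite-dimensional family.

**Theorem R3.** *Let $0<p<1$. Let $V$ have a density on $[0,1]$ that lies between two positive multiples of $1-v$. Let $W$ equal $1$, $V$ or $0$ with probabilities $p$, $(1-p)\epsilon$ and $(1-p)(1-\epsilon)$. Then $Y$ is infinitely divisible for all small enough $\epsilon>0$.*

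**Proof.** Let $G$ be the first index with $W_G\ne1$, so that $\mathbb P\{G>x\}=p^{\lfloor x\rfloor}$ for $x\ge0$. Then $Y=G+X$, where $X\stackrel{\mathcal L}{=}W'Y$ is independent of $G$, and $W'$ equals $V$ with probability $\epsilon$ and $0$ otherwise. Geometric laws are infinitely divisible, so it suffices to treat $X$.

Put $\sigma=\log(1/p)$. As the density of $V$ is $O(1-v)$,
$$C_0=\mathbb Ee^{\sigma VG}=\mathbb E\left\{\frac{(1-p)p^{-V}}{1-p^{1-V}}\right\}<\infty .$$
The variable $X$ is the increasing limit of partial sums $X_n$ with $X_0=0$ and $X_{n+1}\stackrel{\mathcal L}{=}W'(G+X_n)$. These satisfy $\mathbb Ee^{\sigma X_{n+1}}\le1+\epsilon C_0\,\mathbb Ee^{\sigma X_n}$. So $\mathbb Ee^{\sigma X}\le2$ when $\epsilon C_0\le1/2$, and then
$$p^x\le\mathbb P\{Y>x\}\le2p^{x-1},\qquad x\ge0 .$$

The density $g$ of $VY$ lies between two positive multiples of $\mathbb E\{(Y-x)_+/Y^2\}$, and hence between two positive multiples of $p^x/(1+x)^2$. For the upper bound, use $Y\ge\max(1,x)$ on $\{Y>x\}$. For the lower bound, fix $d$ with $p^d\le p/4$, and note that $\mathbb P\{x+1<Y\le x+1+d\}\ge p^{x+1}/2$.

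None of these constants depends upon $\epsilon$. It follows that $g*g\le Cg$, and so $g^{*n}\le C^{n-1}g$, for some $C\ge1$ that does not depend upon $\epsilon$.

Let $\delta=\epsilon/(1-\epsilon)\le1/(2C)$. Then
$$\nu\stackrel{\rm def}{=}\sum_{n\ge1}\frac{(-1)^{n-1}\delta^n}{n}\,g^{*n}\ \ge\ \delta g\Big(1-\sum_{n\ge2}\frac{2^{1-n}}{n}\Big)\ge0 .$$
For $u\ge0$,
$$\mathbb Ee^{-uX}=\frac{1+\delta\,\mathbb Ee^{-uVY}}{1+\delta}=\exp\left(\int_0^\infty(e^{-ux}-1)\nu(x)\,dx\right).$$
So $X$ is compound Poisson. □

## Extensions

The other hypotheses are needed too. If $W$ is exponential with mean below one, then $Y-1$ is a scale mixture of exponentials, and so is infinitely divisible (Goldie, 1967). If the payments are Poisson and $W\in(0,1)$ is constant, then $Z$ is infinitely divisible, so Theorem R2 fails for unbounded payments.

We have not determined which $W$ can occur in Theorem R2 for a given $k\ge2$, nor which $W$ with an atom at one give an infinitely divisible $Y$. Negative factors bring at least one more example. If $W=\pm U^{1/\beta}$ with an independent fair sign, then $Y-1$ has Lévy density $\beta/(2|x|)$ on $[-1,1]$. We do not know whether this family and the Vervaat family are the only nonconstant examples with $|W|<1$.

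## Appendix

**Proof of Lemma G1.** Below, $C$ denotes various constants. For $v\ge1$, put $h(v)=\sup_{\Re s\le v}\Re\psi(s)$. On this half-plane $|L(s)|\le L(v)$, and $|P|\ge1$ outside a compact set. So
$$0\le h(v)\le\log L(v)+C\le m(v)+C\log(1+v).$$

The map $\zeta=s/(2v-s)$ sends $\Re s<v$ onto the unit disc and fixes $0$. By the Borel–Carathéodory inequality,
$$|\psi(s)|\le\frac{4h(v)|\zeta|}{1-|\zeta|^2}=\frac{h(v)\,|s|\,|2v-s|}{v\,(v-\Re s)} .$$
With $v=u+1$ and $u\ge0$, we get $|\psi(s)|\le3h(u+1)|s|^2$ for $\Re s\le u$ and $|s|\ge1$. This proves part A.

Consider the entire function $\chi(s)=(\psi(s)-\psi'(0)s)/s^2$. If it were constant, $\psi$ would be a polynomial. Its degree would be at most one, since $-u\,\mathbb EZ\le\log L(-u)\le0$ for $u>0$. Then $|P|=|L|\le1$ on the imaginary axis, so $P\equiv1$ and $Z$ would be constant. Hence $\chi$ is not constant.

The function $S(u)=\sup_{\Re s\le u}|\chi(s)|$ is finite and nondecreasing. It is unbounded by Liouville's theorem and log-convex by the three lines theorem. So $u^{-1}\log S(u)$ has a limit $b\in(0,\infty]$. Part B follows from the bounds, valid for $u\ge1$,
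$$m(u)\le u^2S(u)+Cu,\qquad S(u)\le3m(u+1)+C\log(2+u).$$

Part C holds because $|L(s)|\le L(r)$ on $|s|=r$, and $|P(s)|/P(r)\to1$ uniformly on that circle. □

**Proof of Lemma G2.** The last condition in the definition of regularity follows by integration if $N(re^{x/N})/N(r)\to1$ for each real $x$.

Let $b<\infty$. By convexity, for $\rho>1$,
$$\log m(r)-\log m(r/\rho)\le N(r)\log\rho\le\log m(\rho r)-\log m(r).$$
Divide by $r$, let $r\to\infty$, and then let $\rho\downarrow1$. This gives $N(r)\sim br$, which implies all three conditions.

Let $b=\infty$, and put $n(y)=N(e^y)$. This function is nondecreasing, and $n(y)e^{-y}$ is unbounded as $y\to\infty$, since otherwise $\log m(r)=O(r)$. We use Borel's exceptional set argument. For large $j$, put $y_j=\inf\{y:n(y)\ge j^4\}$. From a half-line on which $\log m(e^y)\ge1$, remove the intervals $|y-y_j|\le j^{-2}$ and the set on which $n(y)>(\log m(e^y))^2$. The latter set has measure at most $\int n(y)(\log m(e^y))^{-2}dy\le1$. So the removed set has finite measure.

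If $y$ is not removed and $y_j<y<y_{j+1}$, then $n$ lies between $j^4$ and $(j+1)^4$ within distance $(j+1)^{-2}$ of $y$. Therefore $n(y+x/n(y))/n(y)\to1$ for each $x$ as $y\to\infty$ through the remaining points.

Finally, choose $y'\to\infty$ with $n(y')e^{-y'}\to\infty$. Eventually each interval $[y',y'+1]$ contains a remaining point $y$, and $n(y)e^{-y}\ge n(y')e^{-y'-1}\to\infty$. The radii $r=e^y$ form a regular sequence. □
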